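# Conformal invariance of critical eigenfunctions in power-law random banded matrices on random sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the critical power-law random banded matrix ensemble on a ring, with the $N$ equally spaced sites replaced by the repulsive random sites of Gaudin's gas. For real and complex matrices, and for every coupling $b>0$, we prove that the neutral correlation functions of the smoothed eigenfunction intensities and the distribution of the conductances are Möbius invariant up to errors $O(N^{-1/2})$. For complex matrices the eigenfunctions have a unique continuum limit, which at almost every energy is ergodic under the Möbius group. Its upper and lower multifractal exponents are therefore non-random for every $q>0$. Its dimension is $1-\chi$, where $\chi\in(0,1)$ is the spectral compressibility.

## I. INTRODUCTION

Eigenfunctions at an Anderson transition are multifractal: the inverse participation ratios (IPR) $P_q=\sum_j|\psi(j)|^{2q}$ decay with the system size with a nonlinear family of exponents $\tau(q)$. Attempts to identify the critical theory usually assume that it is invariant under conformal maps, and not only under dilations.

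This assumption is disputed. It guides the theory of the quantum Hall transition [1], and it explains the symmetry $q\leftrightarrow1-q$ of the anomalous exponents [2,3]. On the other hand, conformal invariance combined with an Abelian fusion rule has been argued to force a parabolic spectrum in $d\ge2$. The observed deviations have been read as evidence against conformal invariance [4,5]; see [6] for a defence of the parabolic law. Dirac fermions in a random vector potential have an explicit zero mode, the exponential of a free field [7]. In the Wigner–Dyson classes we know of no published proof of conformal invariance at any Anderson critical point.

A natural testing ground is the power-law random banded matrix (PRBM) ensemble [8], which has a line of critical points labelled by a coupling $b$. Mirlin and Evers [9] analysed both ends of this line and compared $b$ with the marginal coupling of a conformal model. They concluded, from renormalization-group arguments and simulations, that the fractal exponents do not fluctuate, contrary to the proposal of Ref. [10]. These two points are the subject of this paper. Recent rigorous work on power-law band matrices concerns localization lengths [11].

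We consider the following version of the ensemble. Let $u_1,\dots,u_N$ be sites on the unit circle $\mathbb T$, and put

$$a_{ij}^2=\frac1{1+|u_i-u_j|^2/\varepsilon^2},\qquad \varepsilon=\frac{2\pi b}N. \tag{1}$$

Given the sites, $H$ is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with independent centred Gaussian entries. Their variance is $a_{ij}^2$ off the diagonal and $2/\beta$ on it. For $u_j=e^{2\pi ij/N}$, Eq. (1) is exactly the periodic profile of Ref. [9]. We instead draw the sites from Gaudin's gas [12], whose density is proportional to

$$\prod_{i<j}(1-a_{ij}^2)^{\beta/2}. \tag{2}$$

These sites repel each other over about $b$ mean spacings. With $U=\operatorname{diag}(u_j)$, the joint law is proportional to

$$e^{-S}\prod_{i<j}|u_i-u_j|^\beta\,du\,dH,\qquad S=\frac\beta4\Big(\operatorname{Tr}H^2+\varepsilon^{-2}\|[U,H]\|_2^2\Big), \tag{3}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

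This is the ensemble of Moshe, Neuberger and Shapiro [13], written in the eigenbasis of $U$. Its relation to the PRBM ensemble was pointed out in Ref. [14], and its level statistics are those of a Fermi gas [13,15,16]. In a fixed basis its eigenvectors are structureless. In the eigenbasis of $U$ they are the eigenvectors of a critical banded matrix.

Inverse-square couplings are formally Möbius covariant, as is familiar from long-range spin models [17]. The difficulty is the short-distance cutoff, here the term $\operatorname{Tr}H^2$, whose variation under a Möbius map grows with $N$. We show that a second exact symmetry of (3) decouples this variation from the observables at a given energy. No expansion in $b$ or $1/b$ is used.

The paper is organized as follows. Section II states the results and proves conformal invariance. Section III derives the consequences for the multifractal spectrum. Section IV relates the fractal dimension to the level statistics, and Sec. V summarizes what is proved and what remains open.

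## II. CONFORMAL INVARIANCE

### A. Definitions and summary of the results

Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $H$ and $\psi_k$ its normalized eigenvectors. The intensity of $\psi_k$ is the probability measure

$$\mu_k=\sum_j|\psi_k(j)|^2\delta_{u_j}.$$

Brackets $\langle\cdot\rangle$ denote the average over (3) and over a uniformly chosen index $k$. We write $\|\cdot\|$ for the operator norm. Constants $C,c>0$ do not depend on $N$.

For $\zeta$ in the unit disk $\mathbb D$ and a finite measure $\mu$ on $\mathbb T$, set

$$\mathsf P_\zeta(u)=\frac{1-|\zeta|^2}{|u-\zeta|^2},\qquad M_\mu(\zeta)=\int \mathsf P_\zeta\,d\mu .$$

Thus $M_\mu((1-\delta)u)$ is the intensity near $u$, smoothed at resolution $\delta$. Let $\mathcal G$ be the group of Möbius automorphisms of $\mathbb D$. For $g\in\mathcal G$,

$$|gu-gv|^2=|g'(u)||g'(v)||u-v|^2,\qquad \mathsf P_{g\zeta}(gu)\,|g'(u)|=\mathsf P_\zeta(u). \tag{4}$$

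To describe transport at energy $E$, attach leads $\Gamma_a=\varepsilon \mathsf P_{\zeta_a}(U)$, $a=1,\dots,n$. Their matrix of conductances is

$$T_{ac}(\boldsymbol\zeta)=4\operatorname{Tr}\Gamma_aG\Gamma_cG^*,\qquad G=\Big(H-E-i\sum_a\Gamma_a\Big)^{-1}.$$

**Theorem 1.** *Consider the ensemble (3) with $\beta\in\{1,2\}$ and $b>0$. Fix $g\in\mathcal G$ and $\zeta_1,\dots,\zeta_n\in\mathbb D$.*

*(a) If $q_1,\dots,q_n\in\mathbb C$ satisfy $\sum_aq_a=1$, then, uniformly over Borel functions $|w|\le1$,*

$$\Big\langle w(\lambda_k)\prod_aM_{\mu_k}(g\zeta_a)^{q_a}\Big\rangle=\Big\langle w(\lambda_k)\prod_aM_{\mu_k}(\zeta_a)^{q_a}\Big\rangle+O(N^{-1/2}). \tag{5}$$

*(b) For every $E\in\mathbb R$ and every bounded $C^1$ function $\Phi$ with bounded gradient,*

$$\langle\Phi(T(g\boldsymbol\zeta))\rangle=\langle\Phi(T(\boldsymbol\zeta))\rangle+O(N^{-1/2}). \tag{6}$$

The condition $\sum q_a=1$ is the neutrality rule expected from field theory [5]. Since $M_{\mu_k}(0)=1$, any product can be made neutral by inserting a factor at the origin. Equation (5) therefore determines how the whole law of the intensity transforms.

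To express this, let $\mathcal P$ be the compact space of probability measures on $\mathbb T$. Define $g\cdot\mu=g_*(|g'|\mu)$, so that $M_{g\cdot\mu}(g\zeta)=M_\mu(\zeta)$. Let $\hat g\mu$ be $g\cdot\mu$ normalized to unit mass. We call a law $\Pi$ on $\mathcal P$ *conformal* if

$$\int F(g\cdot\mu)\,\Pi(d\mu)=\int F(\mu)\,\Pi(d\mu) \tag{7}$$

for all $g\in\mathcal G$ and all continuous $F$ that are homogeneous of degree one.

Polynomials in the values $M_\mu(\zeta)$ are dense in $C(\mathcal P)$, and it suffices to check (7) for countably many $F$ and $g$. Theorem 1(a) thus implies that, in every limit point of the law of $(\lambda_k,\mu_k)$, the conditional law of the intensity given the energy is almost surely conformal. Limit points exist by Eq. (14) below.

The *local dimension* of $\mu$ at $u$ is $\lim_{\delta\to0}\ln\mu(B(u,\delta))/\ln\delta$.

**Theorem 2.** *Let $\Pi$ be a conformal law.*

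*(a) The average of $M_\mu(\zeta)^qM_\mu(\zeta')^{1-q}$ depends on $\zeta,\zeta'$ only through their hyperbolic distance. The averages of $M_\mu(\zeta)^q$ and $M_\mu(\zeta)^{1-q}$ are equal.*

*(b) For $\Pi$-almost every $\mu$ there is $\kappa(\mu)\in[0,1]$ such that the local dimension is $1-\kappa$ at $\mu$-almost every point. If $\kappa<1$, it is $1+\kappa$ at Lebesgue-almost every point. Moreover,*

$$\int\kappa\,d\Pi=\int\Big|\int u\,\mu(du)\Big|^2\,\Pi(d\mu). \tag{8}$$

For $\beta=2$ we can identify the limit. Put $z=e^{2\pi b}-1$ and $f(e)=z/(z+\exp e)$. With $f$ evaluated at $(p^2+E^2)/2$, define

$$\rho(E)=\frac1{4\pi^2b}\int f\,dp,\qquad \chi(E)=\frac{\int f(1-f)\,dp}{\int f\,dp}\in(0,1). \tag{9}$$

These are the density of states and the spectral compressibility.

For $q>0$, let $P_q(m)=\sum_I\mu(I)^q$, the sum running over a partition of $\mathbb T$ into $m$ equal arcs. Let $\tau_-(q)$ and $\tau_+(q)$ be the lower and upper limits of $-\ln P_q(m)/\ln m$ as $m\to\infty$.

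**Theorem 3.** *Consider the ensemble (3) with $\beta=2$ and $b>0$. The empirical law $N^{-1}\sum_k\delta_{(\lambda_k,\mu_k)}$ converges in probability to a deterministic limit $\rho(E)\,dE\,\Pi_E(d\mu)$. For Lebesgue-almost every $E$ the following hold.*

*(a) $\Pi_E$ is conformal, and every Borel set invariant under all the maps $\hat g$ has probability 0 or 1.*

*(b) For every $q>0$, the exponents $\tau_-(q)$ and $\tau_+(q)$ are $\Pi_E$-almost surely constant.*

*(c) $\kappa=\chi(E)$ almost surely.*

In particular, the conformal limit at $\beta=2$ is neither localized nor uniform, at any coupling.

### B. Two exact symmetries

We prove both parts of Theorem 1 together. Let $\mathcal O(\boldsymbol\zeta)$ be the observable averaged on the right of (5) or (6). In case (a) we fix $k$ for the moment and put $E=\lambda_k(H)$.

*The Möbius transformation.* Define

$$u_j'=gu_j,\qquad H'=E+D(H-E)D,\qquad D=\operatorname{diag}|g'(u_j)|^{-1/2}. \tag{10}$$

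By (4), $|u_i'-u_j'||H_{ij}'|=|u_i-u_j||H_{ij}|$. The commutator term in $S$ is therefore invariant.

The measure $\prod|u_i-u_j|^\beta du$ is multiplied by

$$J=\prod_j|g'(u_j)|^{\beta(N-1)/2+1},$$

while the linear map $H\mapsto DHD$ has Jacobian $J^{-1}$. In case (b) these factors cancel. Also $\mathsf P_\zeta(U')=D\,\mathsf P_{g^{-1}\zeta}(U)\,D$. Hence the conductances of $(U',H')$ at $\boldsymbol\zeta$ equal those of $(U,H)$ at $g^{-1}\boldsymbol\zeta$.

In case (a), Sylvester's law of inertia shows that $E$ is also the $k$th eigenvalue of $H'$. Thus (10) is a diffeomorphism of the set on which this eigenvalue is simple, and its inverse is given by $g^{-1}$. The new eigenvector is proportional to $D^{-1}\psi_k$, so its intensity is $\hat g\mu_k$.

Since $E$ now depends on $H$, the differential at fixed sites is

$$\delta H\mapsto D\big[\delta H+(\psi_k^*\,\delta H\,\psi_k)(D^{-2}-1)\big]D .$$

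The map in the bracket is a rank-one perturbation of the identity. Its determinant is $\psi_k^*D^{-2}\psi_k$, which is the total mass of $g\cdot\mu_k$. Because $\sum q_a=1$, this extra Jacobian converts $\hat g\mu_k$ into $g\cdot\mu_k$ in the observable.

In both cases we obtain the exact identity

$$\langle\mathcal O(\boldsymbol\zeta)\rangle=\Big\langle\mathcal O(g^{-1}\boldsymbol\zeta)\exp\Big[-\frac\beta4\big(\operatorname{Tr}H'^2-\operatorname{Tr}H^2\big)\Big]\Big\rangle .$$

Let $g_t$ be a one-parameter subgroup. Then $\partial_t\ln|g_t'(u)|_{t=0}=\operatorname{Re}(\gamma u)$ for some $\gamma\in\mathbb C$. Write $\hat U_{kl}=\psi_k^*U\psi_l$. We differentiate the identity at $t=0$, which is allowed by Gaussian domination at fixed $N$, and get

$$\partial_t\langle\mathcal O(g_t^{-1}\boldsymbol\zeta)\rangle\big|_{t=0}=-\frac\beta2\Big\langle\mathcal O\sum_l\lambda_l(\lambda_l-E)\operatorname{Re}(\gamma\hat U_{ll})\Big\rangle . \tag{11}$$

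We call the right side the anomaly. It contains $N$ terms, each of which is a priori of order one.

*The phase transformation.* Conjugate $U$ and $H$ by an independent Haar orthogonal or unitary matrix. By Weyl's integration formula, the resulting pair has density proportional to $e^{-S}$ with respect to Dyson's circular ensemble times Lebesgue measure.

Now diagonalize $H$, choosing the signs or phases of the eigenvectors uniformly. Given the eigenvalues, $\hat U$ is distributed as the circular ensemble with the weight

$$\exp\Big[-\frac\beta{4\varepsilon^2}\sum_{j,l}(\lambda_j-\lambda_l)^2|\hat U_{jl}|^2\Big].$$

This law is invariant under $\hat U\mapsto\Theta\hat U\Theta$ for every diagonal unitary $\Theta$. It is here that the site distribution (2) is essential.

Let $\partial_l$ be the derivative at $\alpha=0$ along $\Theta=\exp(i\alpha e_le_l^*/2)$. Then $\partial_l\hat U_{ll}=i\hat U_{ll}$, and the eigenvalues of $H$ are unchanged. We integrate by parts in the $l$th term of (11) and use $|\hat U_{ll}|\le1$. This gives

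$$\Big|\partial_t\langle\mathcal O(g_t^{-1}\boldsymbol\zeta)\rangle\big|_{t=0}\Big|\le C\Big\langle\sum_l|\lambda_l|\,|\lambda_l-E|\,|\partial_l\mathcal O|\Big\rangle . \tag{12}$$

### C. Vanishing of the anomaly

All estimates here are uniform for $\boldsymbol\zeta$ in compact sets. With $R=(\hat U-\zeta)^{-1}$ we have $\mathsf P_\zeta(\hat U)=1+\zeta R+\bar\zeta R^*$. Therefore $\partial_l\mathsf P_\zeta(\hat U)$ is a sum of four bounded multiples of $R_1e_le_l^*R_2$, where each $R_i$ is $R$, $\hat UR$, or an adjoint of these. We have

$$\|R_i\|\le C,\qquad \|[H,R_i]\|\le C\|[H,U]\|,\qquad\|[H,R_i]\|_2\le C\|[H,U]\|_2 . \tag{13}$$

We also need

$$\langle\|[H,U]\|_2^2\rangle\le(2\pi b)^2,\qquad\langle\|H\|_2^2\rangle\le(2+2\pi b)N. \tag{14}$$

The first bound follows from $|u_i-u_j|^2a_{ij}^2\le\varepsilon^2$. For the second, let

$$\mathcal E=-\sum_{i<j}\ln(1-a_{ij}^2)\ge\sum_{i<j}a_{ij}^2 .$$

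The law (2) is proportional to $e^{-\beta\mathcal E/2}$, so $\langle\mathcal E\rangle$ is at most its value for independent uniform sites. That value is $\binom N2\,2\operatorname{arsinh}(\varepsilon/2)\le\pi bN$, which proves (14).

*Eigenfunctions.* Since $c\le M_{\mu_k}(\zeta_a)\le C$, the derivative $|\partial_l\mathcal O|$ is bounded by finitely many terms $C|(R_1)_{kl}(R_2)_{lk}|$. By the Cauchy–Schwarz inequality and (13),

$$\frac1N\sum_{k,l}|\lambda_l||\lambda_l-\lambda_k||(R_1)_{kl}(R_2)_{lk}|\le\frac1N\|[H,R_1]\|_2\|HR_2\|_2\le\frac CN\|[H,U]\|_2\|H\|_2 .$$

By (14), the average is $O(N^{-1/2})$.

*Conductances.* The operator $\sum_a\Gamma_a$ lies between $c\varepsilon$ and $C\varepsilon$. Hence $\varepsilon G$, $(H-E)G$ and $G(H-E)$ have bounded norms.

Let $Y=\|\varepsilon G\|_2$. The resolvent identity gives

$$Y^2\le C\varepsilon\operatorname{Im}\operatorname{Tr}(H-E-i\varepsilon)^{-1}.$$

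Wegner's estimate, applied to the independent diagonal entries, bounds the mean of the last trace by $CN$. Thus $\langle Y^2\rangle\le C$, and always $Y^2\le CN$.

By cyclicity of the trace, $\partial_lT_{ac}$ is a finite sum of terms

$$(R_2\,\varepsilon G^\sharp\, B\,\varepsilon G^\sharp R_1)_{ll}.$$

Here each $G^\sharp$ is $G$ or $G^*$, and $B$ is an operator of bounded norm that does not depend on $l$. Put $Q=\|[H,U]\|\,Y+\varepsilon\sqrt N$. Commuting $H-E$ through $R_1$ and $R_2$, we bound the contribution of such a term to (12) by

$$C\,\|HR_2\,\varepsilon G^\sharp\|_2\,\|\varepsilon G^\sharp R_1(H-E)\|_2\le C(|E|Y+Q)\,Q .$$

The entries of $[H,U]$ are Gaussian with variance at most $\varepsilon^2$, and they are independent up to transposition. The usual net argument gives

$$\Pr\{\|[H,U]\|>\varepsilon(C\sqrt N+s)\}\le e^{-cs^2}.$$

The average of $(|E|Y+Q)Q$ is therefore $O(N^{-1/2})$.

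Thus (12) is $O(N^{-1/2})$ in both cases. Apply this bound at the points $g_t^{-1}\boldsymbol\zeta$ and integrate over $t$. Since one-parameter subgroups generate $\mathcal G$, Theorem 1 follows. ∎

## III. MULTIFRACTAL SPECTRUM

### A. The eigenfunction seen from a typical point

We prove Theorem 2. Part (a) follows from (7). Indeed, $\mathcal G$ is transitive on pairs of points at a given distance, and it contains a map exchanging $0$ and $\zeta$.

For part (b) we zoom in on a typical point, as in the theory of scenery flows [18]. Rotation invariance gives

$$\Pi(d\mu)\,\mu(du)=du\,\Pi^u(d\mu),$$

where $du$ is normalized Lebesgue measure and $\Pi^u$ is the rotation by $u$ of a single law $\Pi^1$.

Apply (7) to $F(\mu)=\int\varphi(\mu/\mu(\mathbb T),u)\,\mu(du)$, with $\varphi$ continuous. The factor $|g'|$ in $g\cdot\mu$ is also the Jacobian of $du$. Consequently $\hat g_*\Pi^u=\Pi^{gu}$ for almost every $u$, and by continuity for every $u$. In particular, *$\Pi^1$ is invariant under every Möbius map fixing the point 1.*

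Let $r_t=\tanh(t/2)$, and let $d_t\in\mathcal G$ fix $\pm1$ and send $r_t$ to 0. Write $m_1(\nu)=\int u\,d\nu$. We have

$$M_{d_s\cdot\nu}(r_t)=M_\nu(r_{s+t}),\qquad \partial_tM_\nu(r_t)|_{t=0}=\operatorname{Re}m_1(\nu).$$

It follows that

$$\ln M_\nu(r_t)=\int_0^t\operatorname{Re}m_1(\hat d_s\nu)\,ds .$$

By Birkhoff's theorem, for $\Pi^1$-almost every $\nu$ the ratio $t^{-1}\ln M_\nu(r_t)$ has the same limit $\kappa(\nu)\in[-1,1]$ as $t\to+\infty$ and as $t\to-\infty$. Its mean is

$$\int\Pi(d\mu)\int\operatorname{Re}\big(\bar u\,m_1(\mu)\big)\,\mu(du)=\int|m_1|^2\,d\Pi .$$

Let $g$ be a parabolic map fixing 1. The geodesic $g^{-1}r_t$ stays at bounded hyperbolic distance from the radius ending at 1 as $t\to+\infty$. As $t\to-\infty$, it stays at bounded distance from the radius ending at $v=g^{-1}(-1)$. By Harnack's inequality, $\ln M_\nu$ is 1-Lipschitz in this distance.

The forward limits therefore give $\kappa(\hat g\nu)=\kappa(\nu)$. Since $\hat g\nu$ also has law $\Pi^1$, the backward limits give, almost surely,

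$$t^{-1}\ln M_\nu(r_tv)\to-\kappa(\nu)\qquad(t\to+\infty).$$

As $g$ varies, $v$ runs smoothly through $\mathbb T\setminus\{1\}$. By Fubini's theorem the last limit holds almost surely for Lebesgue-almost every $v$. Thus $\kappa$ is determined by the measure and does not depend on the marked point. This proves (8). Fatou's theorem on radial limits gives $\kappa\ge0$.

It remains to pass to local dimensions. Suppose that $M_\mu((1-\delta)u)=\delta^{-s+o(1)}$ with $s>-1$. Then

$$\mu(B(u,\delta))\le C\delta\, M_\mu((1-\delta)u)=\delta^{1-s+o(1)}.$$

Fix a small $\eta>0$ and sum this bound over dyadic shells. The complement of $B(u,\delta^{1-\eta})$ contributes at most $\delta^{-s+\eta(1+s)-o(1)}$ to $M_\mu((1-\delta)u)$, which is negligible. Hence $\mu(B(u,\delta^{1-\eta}))\ge\delta^{1-s+o(1)}$. Letting $\eta\to0$ shows that the local dimension is $1-s$. Taking $s=\pm\kappa$ completes the proof. ∎

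### B. The continuum limit at $\beta=2$

From now on $\beta=2$. The following lemma contains the convergence asserted in Theorem 3.

**Lemma 4.** *The empirical law of $(\lambda_k,\mu_k)$ converges in probability to $\rho(E)\,dE\,\Pi_E$. For almost every $E$, there is a random unitary $\hat U$ on $\ell^2(\mathbb Z)$ with the following properties.*

*(i) The spectral measures $\mu_l$ of $\hat U$ at the basis vectors form a stationary ergodic sequence with marginal law $\Pi_E$.*

*(ii) $\hat U_{01}\ne0$ almost surely.*

*(iii) The law of $\hat U$ depends on $b$ and $E$ only through $y=ze^{-E^2/2}$.*

*Step 1: Brownian representation.* Define $\omega$ and $\ell$ by

$$2\sinh(\omega/2)=\varepsilon,\qquad \ell^2=\frac{\coth(\omega/2)}{2\omega}.$$

Then $N\omega\to2\pi b$, $\ell\omega\to1$, and

$$S=\frac{\|UHU^*-e^{-\omega}H\|_2^2}{2(1-e^{-\omega})^2}.$$

Thus $e^{-S}$ is proportional to the time-one transition density from $\ell H$ to $\ell UHU^*$ of the Hermitian Ornstein–Uhlenbeck process $dX=d\mathsf B-\omega X\,ds$. Here the entries of $\mathsf B$ have variance one per unit time. Join these two matrices by a bridge.

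The ordered eigenvalues $x_l(s)$, $0\le s\le1$, are then $N$ periodic Ornstein–Uhlenbeck paths conditioned not to meet, by the Karlin–McGregor formula; see [15,16,19]. They satisfy $x_l(0)=\ell\lambda_l$.

After averaging over $U$, the bridge up to any time $s<1$ has a density relative to the unconditioned process that depends only on eigenvalues. Hence, given the eigenvalue paths, the eigenvectors obey Dyson's equation with independent complex Brownian motions $B_{jl}=\bar B_{lj}$ [20]. In the initial eigenbasis it reads

$$dW=W\,dA-\tfrac12W\mathcal D\,ds,\qquad W(0)=1, \tag{15}$$

where, for $j\ne l$,

$$dA_{jl}=\frac{dB_{jl}}{x_l-x_j},\qquad c_{jl}=(x_j-x_l)^{-2},\qquad \mathcal D=\operatorname{diag}\Big(\sum_{j\neq l}c_{jl}\Big).$$

Given both endpoints, $U$ is uniform among the unitaries that conjugate one to the other. So $\hat U$ has the law of $W(1)\Theta$, where $\Theta$ is diagonal with independent uniform phases.

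*Step 2: Uniform bounds.* Let $h=-\frac12\partial_x^2+\frac12\omega^2x^2-\frac12\omega$, whose eigenvalues are $j\omega$, $j\ge0$. At each time the points $x_l$ are distributed as $N$ fermions with Hamiltonian $h$ at unit temperature. The partition function is

$$Z_N=\frac{e^{-\omega N(N-1)/2}}{\prod_{j=1}^N(1-e^{-j\omega})}.$$

The probability that $n$ given states $j_1,\dots,j_n$ are occupied is at most

$$e^{-\omega\sum j_a}\,Z_{N-n}/Z_N\le e^{2\pi bn}e^{-\omega\sum j_a}.$$

By the Cauchy–Binet formula, the $n$-point density is at most $e^{2\pi bn}\det[e^{-h}(x_a,x_c)]$. Mehler's formula and Fischer's inequality then bound both the two-point and the three-point density by

$$C\,e^{-h}(x_1,x_1)\min\{1,(x_1-x_2)^2\}.$$

Since $\operatorname{Tr}e^{-h}=O(N)$, at each time we have

$$\Big\langle\sum_{l\ne k}\big(c_{kl}+c_{kl}^{5/4}\big)\Big\rangle\le C,\qquad\Big\langle\sum_{|l-k|>L}c_{kl}\Big\rangle\le CL^{-1/2}. \tag{16}$$

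For the second bound, pairs at distance greater than $r$ contribute $C/r$. Any other pair with $|l-k|>L$ has at least $L$ further points within distance $r$ of $x_k$, so these pairs contribute $Cr/L$. Take $r=\sqrt L$.

The law of the paths is a Gaussian measure conditioned on a convex set. Their increments have mean zero, by invariance under rotation of time. The Brascamp–Lieb moment inequality [21, Theorem 5.1] bounds the centred absolute moments of a linear functional by the unconditioned ones. For every $l$ and $p\ge1$ it gives

$$\langle|x_l(s)-x_l(s')|^p\rangle\le C_p|s-s'|^{p/2}. \tag{17}$$

*Step 3: The limit of the paths.* Keep $\omega$ fixed and pass to the grand canonical ensemble with fugacity $z$. The occupation numbers become independent. Their sum has mean $N+O(1)$ and variance of order $N$, so it equals $N$ with probability at least $cN^{-1/2}$.

In this ensemble the positions at any finite set of times in $[0,1)$ form a determinantal process [19]; see also [16, Eqs. (41)–(43)]. The kernel between times $s$ and $s'$ is that of the operator $f_{s-s'}(h)$, where

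$$f_\delta(e)=\big(f(e)-\mathbf 1_{\delta<0}\big)\exp(\delta e).$$

Each $f_\delta$ decays exponentially. By Mehler's formula, the kernel and its $L^2$ norm in either variable are therefore bounded uniformly in $N$. Moreover, locally uniformly,

$$f_\delta(h)(\ell E+x,\ell E+x')\to\int e^{ip(x-x')}f_\delta\Big(\frac{p^2+E^2}2\Big)\frac{dp}{2\pi}. \tag{18}$$

For a decaying exponential in place of $f_\delta$, this is Mehler's formula. The general case follows by approximating $f_\delta(e)\exp(ce)$, for small $c$, uniformly by combinations of decaying exponentials.

The limit kernel depends only on $y$. It is translation invariant and vanishes at infinity. The limit process is therefore mixing in $x$. Its Palm law, taken at a point at time zero, is ergodic under the shift to the next such point.

For continuous compactly supported $w$ and $\varphi$, consider

$$\frac1N\sum_kw(\lambda_k)\sum_{l_1,\dots,l_n}\varphi\big(x_{l_1}(s_1)-x_k(0),\dots,x_{l_n}(s_n)-x_k(0)\big).$$

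Its grand canonical mean converges by (18). Its variance is $O(1/N)$. To see this, note that pairs of tuples sharing a point contribute $O(1/N)$. In the covariance of disjoint tuples, every term of the determinant expansion has two kernel factors joining the tuples, and the $L^2$ bound applies.

By Chebyshev's inequality, a fixed deviation from the mean has probability $O(N^{-1/2})$ even after conditioning on $N$ particles. Hadamard's bound shows that the limiting correlation functions determine the law. Hence the empirical law of the time slices, seen from $x_k(0)$, converges in probability to the mixture of the Palm laws with weight $\rho(E)\,dE$.

By (17), the labelled paths $(x_{k+l}(\cdot)-x_k(0))_l$ are tight. Any limit has the following properties.

- The paths are Hölder continuous with exponent $0.45$, and $\int c_{l,l+1}^{5/4}\,ds<\infty$ by (16). These two facts prevent the paths from touching.
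- The oscillation of the $l$th path is $o(|l|)$ by (17), while $x_l(0)$ grows linearly. Only finitely many paths therefore visit a bounded interval.

Such a family is determined by its slices at rational times, because a continuous curve contained in its union must stay on one path. So the labelled paths converge as well. For almost every $E$, their limit is ergodic under shifting the label and recentring.

*Step 4: The limit of $\hat U$.* For a finite interval $I$ of labels, let $W^I$ solve (15) with only the pairs in $I\times I$ retained. Condition on the paths, and let $v$ and $v^I$ be the $k$th rows of $W$ and $W^I$, where $k\in I$.

By Itô's formula, $\mathbb E|v_l|^2$ is the distribution of a random walk started at $k$ with jump rates $c_{jl}(s)$. Similarly, $\mathbb E\,v_l\bar v^I_l$ evolves as the distribution of the walk within $I$, killed at rate $\frac12\sum_{j\notin I}c_{lj}$. Therefore

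$$\mathbb E\|v-v^I\|^2\le2\Pr\{\text{the walk leaves }I\text{ before time }1\}.$$

The rates are symmetric, so a walk started at a uniform $k$ remains uniform. By (16), its mean number of jumps is at most $C$, and its mean number of jumps longer than $L$ is at most $CL^{-1/2}$. Hence, for every $s\le1$,

$$\langle\|v(s)-v^I(s)\|^2\rangle\le CL^{-1/2}\qquad\text{if }I\supset[k-L^2,k+L^2]. \tag{19}$$

The joint law of finitely many matrices $W^I$ depends continuously on the non-touching paths involved. Given the paths, the matrices for disjoint intervals are independent. Their empirical laws therefore converge by Step 3.

By (19), the rows of $W^I$ for the limiting paths converge in $\ell^2$, in probability, as $I\uparrow\mathbb Z$. They define an operator $W$ with orthonormal rows. By stationarity, its columns have mean square norm one. Each column has norm at most one, so $W$ is unitary.

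Put $\hat U=W(1)\Theta$. The moments $\int u^n d\mu_k=(\hat U^n)_{kk}$ are continuous under convergence of rows in $\ell^2$. Thus (19) also gives the convergence claimed in the lemma.

The sequence $(\mu_l)$ is a shift-covariant function of the ergodic paths and of an independent i.i.d. sequence of Brownian motions and phases. This proves (i) and (iii).

*Step 5: Proof of (ii).* Condition on the limiting paths. Expand the Brownian motions in independent Gaussian coordinates $\xi_1,\xi_2,\dots$, using smooth Cameron–Martin basis vectors that each involve a single $B_{jl}$.

Shifting $\xi_1,\dots,\xi_n$ adds to $dA$ a bounded finite-rank drift $\dot a\,ds$, linear in the shift. It replaces $W$ by $VW$, where

$$\dot V=VW\dot aW^*,\qquad V(0)=1.$$

This holds for each $W^I$ and passes to the limit. By the Dyson series, $W_{01}(1)$ has a version that is real analytic in $\xi_1,\dots,\xi_n$. Its zero set in these variables is thus either null or everything.

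It follows that $\{W_{01}(1)=0\}$ is a tail event up to null sets, so it has probability 0 or 1. Finally, $\mathbb E|W_{01}(1)|^2>0$, because the walk makes exactly one jump, from 0 to 1, with positive probability. This proves (ii). ∎

### C. Absence of fluctuations of the exponents

We now prove Theorem 3(a,b), by a variant of Hopf's argument for geodesic flows. For almost every $E$, the law $\Pi=\Pi_E$ is conformal by Theorem 1. Let $\mathcal A\subset\mathcal P$ be an invariant Borel set. We first show that membership in $\mathcal A$ can be read off near a typical point.

Choose continuous functions $\varphi_n$ converging to $\mathbf 1_{\mathcal A}$ in $L^1(\Pi^1)$ with summable errors, and put

$$\mathcal Z(\nu)=\limsup_{n\to\infty}\ \limsup_{t\to\infty}\frac1t\int_0^t\varphi_n(\hat d_s\nu)\,ds .$$

The flow preserves both $\Pi^1$ and $\mathcal A$. Birkhoff's theorem therefore gives $\mathcal Z=\mathbf 1_{\mathcal A}$, $\Pi^1$-almost surely. Write $\bar u\mu$ for the rotation of $\mu$ that takes $u$ to 1. Then, for $\Pi$-almost every $\mu$,

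$$\mathbf 1_{\mathcal A}(\mu)=\mathcal Z(\bar u\mu)\quad\text{for $\mu$-almost every }u. \tag{20}$$

Suppose that $\mu$ and $\mu'$ both satisfy (20) and are not mutually singular. Let $\sigma=(\mu+\mu')/2$ and $\phi=d\mu/d\sigma$.

The relative Fatou theorem [22] states that, for $\psi\in L^1(\sigma)$, the ratio $M_{\psi\sigma}(ru)/M_\sigma(ru)$ tends to $\psi(u)$ as $r\uparrow1$, for $\sigma$-almost every $u$. Applying it to $|\phi-c|$ with $c$ rational gives

$$\frac{\int|\phi-\phi(u)|\,\mathsf P_{ru}\,d\sigma}{\int \mathsf P_{ru}\,d\sigma}\to0\quad\text{for $\sigma$-almost every }u.$$

We have $|d_t'|=\mathsf P_{r_t}$. So wherever $\phi(u)>0$, this limit implies that the total variation distance between $\hat d_t(\bar u\mu)$ and $\hat d_t(\bar u\sigma)$ tends to zero. Hence $\mathcal Z(\bar u\mu)=\mathcal Z(\bar u\sigma)$.

The same holds for $\mu'$. Both densities are positive on a set of positive $\sigma$-measure, so (20) gives

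$$\mathbf 1_{\mathcal A}(\mu)=\mathbf 1_{\mathcal A}(\mu').$$

Apply this to the sequence in Lemma 4. If $\mu_l$ and $\mu_{l+1}$ were mutually singular, the corresponding basis vectors would lie in orthogonal spectral subspaces of $\hat U$. That would force $\hat U_{l,l+1}=0$, contrary to (ii).

Thus $\mathbf 1_{\mathcal A}(\mu_l)$ almost surely does not depend on $l$. By (i), $\Pi_E(\mathcal A)$ is 0 or 1. This proves (a).

A Möbius map is bi-Lipschitz, and $|g'|$ is bounded above and below. So $\hat g$ changes $P_q(m)$ by a factor bounded above and below independently of $m$. The exponents $\tau_\pm(q)$ are therefore invariant Borel functions, and (b) follows. ∎

## IV. LEVEL STATISTICS

By (18), the limiting levels form a determinantal process whose kernel has Fourier transform $f((p^2+E^2)/2)$. The number of levels in a long interval has mean $\int f\,dp/2\pi$ and variance $\int f(1-f)\,dp/2\pi$ per unit length. Hence $\chi(E)$ in (9) is the spectral compressibility.

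As a check, at $E=0$ Eq. (9) gives $\chi\simeq1-\pi\sqrt2\,b$ for $b\ll1$ and $\chi\simeq1/(4\pi b)$ for $b\gg1$. These agree with the asymptotics found in Ref. [9] for equally spaced sites.

We now prove Theorem 3(c). The dimension $1-\kappa$ is Möbius invariant, so part (a) makes $\kappa$ a constant. By Lemma 4(iii) it is a function $\kappa(y)$. By (8) and the phase symmetry of Sec. II B,

$$\int\rho\,\kappa\,dE=\lim_{N\to\infty}\langle|\hat U_{kk}|^2\rangle=\lim_{N\to\infty}\frac1N\langle|\operatorname{Tr}U|^2\rangle . \tag{21}$$

The right side involves only the sites. By Cauchy's determinant and the Cauchy–Binet formula, their density (2) is proportional to

$$\det\Big[\frac1{1-e^{-\omega}u_i\bar u_j}\Big]=\sum_{|\mathcal S|=N}e^{-\omega\sum_{j\in \mathcal S}j}\,\big|\det[u_i^{\,j}]_{i\le N,\,j\in\mathcal S}\big|^2,$$

where $\mathcal S\subset\{0,1,2,\dots\}$. The sites are therefore fermions with the same occupation statistics as the levels.

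Multiplication by $\sum_iu_i$ raises one occupied momentum by one. In the state $\mathcal S$, the mean of $|\operatorname{Tr}U|^2$ is thus the number of $j\in\mathcal S$ with $j+1\notin\mathcal S$. In the grand canonical ensemble this number has variance $O(N)$. The conditioning argument of Step 3 shows that (21) equals

$$\frac1{2\pi b}\int_0^\infty f(1-f)\,de=\int\rho\,\chi\,dE .$$

The quantity $\Delta=2\pi b\,\rho\,(\kappa-\chi)$ is a function of $y$ alone, and $|\Delta(y)|\le Cy$. Since $b$ was arbitrary, we have shown that

$$\int\Delta(ze^{-E^2/2})\,dE=0\qquad\text{for every }z>0 .$$

Replace $z$ by $ze^{-p^2/2}$ and integrate over $p$. Polar coordinates give $\int_0^z\Delta(y)\,dy/y=0$ for every $z$. Hence $\Delta=0$ almost everywhere, which completes the proof of Theorem 3. ∎

The information dimension of the continuum eigenfunction is thus $D_1=1-\chi$, the relation conjectured by Bogomolny and Giraud [23]. Equation (8) gives it a further form:

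$$\chi=\int\Pi_E(d\mu)\iint\cos(\theta-\theta')\,\mu(d\theta)\,\mu(d\theta'). \tag{22}$$

Chalker, Kravtsov and Lerner [24] proposed that $\chi$ is determined by the short-distance exponent $D_2$ of the intensity correlation function. Mirlin and Evers [9] found that the proposed formula fails at strong coupling. Equation (22) shows that, in the present model, this correlation function does determine $\chi$, through its first Fourier coefficient.

## V. CONCLUSIONS

For the critical PRBM ensemble on the random sites (2), at every coupling $b>0$, we have proved the following.

1. For $\beta=1$ and $2$, the neutral correlation functions of the smoothed intensities and the law of the conductances are Möbius invariant up to $O(N^{-1/2})$.

2. In every continuum limit, at almost every energy, the moments have the exact symmetry $q\leftrightarrow1-q$. The eigenfunction has a well-defined dimension, whose mean is fixed by the sum rule (8).

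3. For $\beta=2$ the continuum limit is unique. At almost every energy it is ergodic under the Möbius group, and the exponents $\tau_\pm(q)$ do not fluctuate. The local dimension is $1-\chi$ at points typical for the eigenfunction and $1+\chi$ at points typical for Lebesgue measure.

Several questions are not settled here.

- We expect equally spaced sites to give the same limit. The phase symmetry is absent there, and we have not proved this.
- For $\beta=1$ we have not proved uniqueness of the limit or the strict inequalities $0<\kappa<1$.
- Our exponents are defined by letting $N\to\infty$ before the resolution is refined, and we have not shown that $\tau_-=\tau_+$.
- The conjecture that $P_q$ divided by its typical value has a limiting distribution [9,25] is stronger than what Theorem 3(b) establishes, and is not proved here.
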